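# Nonlinear gossip does not accelerate decentralized averaging: quadratic lower bounds for continuous and piecewise-smooth updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip averaging is the communication step of decentralized learning, and standard gossip rules need order $n^2$ rounds on worst-case networks of $n$ agents. Olshevsky and Tsitsiklis (2011) proved that no smooth memoryless rule is faster. They asked whether this remains true for piecewise-smooth or merely continuous rules. We prove that it does. Every continuous local averaging rule needs at least $\frac{n^2B}{70}\log\frac1\epsilon$ rounds to reduce the variance by a factor $\epsilon$ on some $B$-connected graph sequence. This includes the case $B=1$, where every graph is connected. For piecewise-smooth rules, the lower bound holds on a fixed line graph with the optimal leading constant $1/\pi^2$, and it extends to every tree. On intermittently connected networks, we also obtain quadratic lower bounds for discontinuous rules, for rules that remember recent messages, and for momentum methods.

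## 1 Introduction

Decentralized training alternates local computation with gossip, in which each agent mixes its model with those of its neighbors (Lian et al., 2017; Koloskova et al., 2020). The dependence of the communication cost on the network is governed by how fast gossip computes an average. On a line of $n$ agents, standard gossip needs order $n^2$ rounds, although information can cross the line in $n-1$.

There are two natural ways to try to close this gap. One is *memory*, such as a momentum buffer, which succeeds on fixed networks. The other is *nonlinearity*. An agent may take maxima, treat positive and negative differences differently, adapt its step size to the scale of the disagreement, or use a learned ReLU aggregator. Such rules need no extra storage.

Olshevsky and Tsitsiklis (2011) showed that smooth nonlinear rules cannot beat $n^2$. Their proof studies the Jacobian of the update at consensus. The rules just listed typically have no Jacobian there, because consensus is where all values tie. The first open question of their paper is the following:

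> **(Q)** *Does the $\Omega(n^2)$ lower bound on the worst-case convergence time still hold if the update functions are only piecewise smooth, or only continuous?*

They also ask whether remembering the last $k$ sets of messages changes the worst-case time.

### 1.1 Contributions

We answer (Q) affirmatively for both classes. Theorem 3.1 proves an $\Omega(n^2B\log\frac1\epsilon)$ bound for every continuous rule. It assumes no Lipschitz bound, symmetry, monotonicity, or Lyapunov function. Theorem 3.2 shows that on a fixed tree, a piecewise-smooth rule can improve on the best linear rule by at most the equivalent of lowering the condition number by one.

The main difficulty is that a continuous rule may move arbitrarily large amounts across all edges at once, however small the differences between neighbors are. We therefore control only the *direction* of these transfers. We prove that continuity and correctness force every transfer on a tree to go from the larger value to the smaller one. We then arrange the agents on a zigzag path on which every second edge points against the direction that averaging requires. On a fixed tree, a different difficulty arises: a convergent rule can have arbitrarily large one-sided derivatives. We control their harmonic means by constructing an orbit that alternates between two rays.

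In addition, Theorem 3.3 addresses the question about memory. Remembering $k$ rounds of messages does not help when $B\ge2k$, even with discontinuous updates. Momentum does not help when $B\ge 2$.

### 1.2 Problem formulation and technical assumptions

Agent $i\in[n]=\{1,\dots,n\}$ starts with a number $x_i^0$. In round $t$, the agents communicate over an undirected graph $G^t$ and update
$$x^{t+1}=F_{G^t}(x^t),\qquad F_G:\mathbb R^n\to\mathbb R^n .\tag{1}$$
A graph sequence is *admissible* if the edges that occur infinitely often form a connected graph.

**Assumption 1.** The coordinate $F_G(x)_i$ depends on $x$ only through $x_i$ and the values of the neighbors of $i$ in $G$.

**Assumption 2.** For every $x^0$ and every admissible sequence, each $x_i^t$ converges to $\frac1n\sum_jx_j^0$.

**Assumption 3.** Each $F_G$ is continuous.

This is the model of Olshevsky and Tsitsiklis (2011), with continuity in place of smoothness. An agent may know $n$, its own identity, the identities of its neighbors, and the whole current graph.

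### 1.3 Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-one vector, $\bar x$ for the mean of $x$, and $x_\perp=x-\bar x\mathbf 1$. We set $x(A)=\sum_{i\in A}x_i$ and $a_+=\max\{a,0\}$. The complete graph is $K$, and the *empty graph* has no edges. Logarithms are natural and $\epsilon\in(0,1)$.

**Definition 1.1.** A graph sequence is *$B$-connected* if $G^{qB}\cup\dots\cup G^{qB+B-1}$ is connected for every $q\ge0$. The *convergence time* $T_B(\epsilon)$ is the least $T$ such that
$$\|x^t-\bar x^0\mathbf 1\|^2\le\epsilon\|x^0_\perp\|^2$$
for all $t\ge T$, all $x^0$, and all $B$-connected sequences.

**Definition 1.2.** A map is *piecewise smooth* if it is continuous and has finite one-sided partial derivatives at every point $c\mathbf 1$, $c\in\mathbb R$.

This requirement is weaker than the usual one. It covers differentiable maps, continuous selections of finitely many $C^1$ maps, and ReLU networks.

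**Definition 1.3.** For a connected graph $G$, let $\kappa_G$ be the infimum of $\lambda_{\max}(L)/\lambda_2(L)$ over Laplacians $L$ of $G$ with positive edge weights. Here $\lambda_2$ is the smallest positive eigenvalue.

## 2 Related work

We review upper bounds for gossip and then lower bounds on fixed and time-varying networks.

### 2.1 Linear and accelerated gossip

Xiao and Boyd (2004) optimize linear gossip on a fixed graph, and Boyd et al. (2006) identify the optimal weights on a path. Nedić et al. (2009) prove that doubly stochastic updates whose diagonal and edge weights are at least $\eta$ converge in $O(\eta^{-1}n^2B\log\frac1\epsilon)$ rounds. On fixed graphs, extra memory gives acceleration (Oreshkin et al., 2010; Olshevsky, 2017; Scaman et al., 2017).

### 2.2 Lower bounds on fixed networks

The closest work is Olshevsky and Tsitsiklis (2011); see also Olshevsky (2010, Chapter 6). They linearize the rule at consensus, use conservation of the average, and find a slow eigenvector on the line. Our proof of Theorem 3.2 follows their idea of zooming in at consensus, but the limiting map remains nonlinear.

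### 2.3 Lower bounds on time-varying networks

Kovalev et al. (2021) bound decentralized optimization from below by limiting how fast information spreads. On a sequence of connected graphs, information reaches every agent in $n-1$ rounds, so this mechanism does not give $n^2$.

Dinitz et al. (2017) prove a quadratic lower bound for dynamic load balancing when each node balances with at most one neighbor per round. Ordering the agents on a line by value comes from that setting, and our Lemma C.1 is a variant of their matching-based bound. Our potential is built from the curve of Lovász and Simonovits (1990), whose recursion we obtain in the reverse direction. Table 1 compares the results.

| Result | Updates | Memory | Network | Lower bound |
|---|---|---|---|---|
| Olshevsky and Tsitsiklis (2011) | smooth | none | fixed line | $\Omega(n^2\log\frac1\epsilon)$ |
| Dinitz et al. (2017) | pairwise balancing | – | time-varying | $\Omega(n^2)$ |
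| **Theorem 3.1** | continuous | none | $B\ge1$ | $\frac{n^2B}{70}\log\frac1\epsilon$ |
| **Theorem 3.2** | piecewise smooth | none | fixed line | $(1-o(1))\frac{n^2}{\pi^2}\log\frac1\epsilon$ |
| **Theorem 3.3(i)** | arbitrary | $k$ rounds of messages | $B\ge2k$ | $\Omega(n^2B\log\frac1\epsilon)$ |
| **Theorem 3.3(ii)** | continuous | momentum type | $B\ge2$ | $\Omega(n^2B\log\frac1\epsilon)$ |

*Table 1: Lower bounds on the number of rounds. In the last two rows, $\epsilon$ is sufficiently small.*

## 3 Lower bounds for nonlinear gossip

We first construct the hard graph sequence and then state the bounds. The proofs are in the appendix.

### 3.1 A unified adversarial construction

Let $n\ge6$, $m=\lfloor n/2\rfloor$, and $s_j=\sin(\pi j/m)$. We start from the nonincreasing, nonzero, mean-zero vector
$$v=g_\perp,\qquad g_i=\sum_{1\le j<m,\ 2j\ge i}s_j .\tag{2}$$

---
**Algorithm 1: The zigzag graph sequence**

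1. Set $x^0=v$.
2. **For** $t=0,1,2,\dots$:
3. &emsp;**If** $B$ does not divide $t+1$, let $G^t$ be empty.
4. &emsp;**Else** rank the agents by decreasing $x_i^t$, breaking ties arbitrarily. In this list, exchange positions $2j$ and $2j+1$ for $j=1,\dots,m-1$. Let $G^t$ be the path through the resulting list, which has ranks $1,3,2,5,4,\dots$
5. &emsp;Set $x^{t+1}=F_{G^t}(x^t)$.

---

The sequence is $B$-connected. Since the rule is deterministic, the sequence can be fixed before the run starts. Averaging must move mass from the start of the path toward its end. In that direction, however, every second edge leads from a smaller value to a larger one.

### 3.2 Convergence analysis

The first result says that mass cannot cross such an edge.

**Lemma 3.1.** *Suppose Assumptions 1–3 hold. Let $\{i,j\}$ be an edge of a spanning tree $G$, and let $A$ be the component of $i$ after this edge is removed. Then $x(A)-F_G(x)(A)$ has the same sign as $x_i-x_j$, and is zero when $x_i=x_j$.*

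This lemma yields the answer to (Q).

**Theorem 3.1.** *Under Assumptions 1–3, for all $n\ge6$ and $B\ge1$, Algorithm 1 produces*
$$\|x^t_\perp\|\ge\big(\cos\tfrac\pi m\big)^{\lfloor t/B\rfloor}\|x^0_\perp\|\quad\text{for all }t.$$
*Consequently,*
$$T_B(\epsilon)\ge\frac{n^2B}{70}\log\frac1\epsilon .$$

For piecewise-smooth rules, the graph need not change, and correctness is needed only on that one graph.

**Theorem 3.2.** *Let $G$ be a tree on $n\ge 2$ agents. Let $F=F_G$ be piecewise smooth and satisfy Assumption 1, and suppose its iterates satisfy $F^t(x)\to\bar x\mathbf 1$ for every $x$. Then, for all $t\ge1$,*
$$\sup_{x_\perp\ne0}\frac{\|F^t(x)_\perp\|}{\|x_\perp\|}\ge\Big(1-\frac2{\kappa_G}\Big)_+^t .\tag{3}$$
*For the line, $\kappa_G=\cot^2\frac{\pi}{2n}$. Reducing the variance by a factor $\epsilon$ on a fixed line therefore takes at least $(1-O(n^{-2}))\frac{n^2}{\pi^2}\log\frac1\epsilon$ rounds.*

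We next allow memory. In a *$k$-message rule*, $x_i^{t+1}$ is a function of $x_i^t$, the last $k$ graphs, and the values that $i$ received in the last $k$ rounds, including round $t$. A *$k$-step rule* may also use $x_i^{t-k+1},\dots,x_i^{t-1}$. At negative times, the graphs are empty and the values equal $x^0$. The *record* of agent $i$ at time $t$ consists of the past and present values available to its rule just before round $t$.

**Assumption 4.** The update of agent $i$ is continuous in the values, and it depends on each graph only through the component containing $i$. If all graphs from time $t$ on are empty, the value of $i$ converges. For each choice of past graphs, this limit is an $\ell$-Lipschitz function of the record in the maximum norm.

For example, heavy-ball gossip with momentum $\beta\in[0,1)$ and any continuous local mixing term satisfies this assumption. The limit is $x_i^t+\frac{\beta}{1-\beta}(x_i^t-x_i^{t-1})$, so $\ell=\frac{1+\beta}{1-\beta}$.

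**Theorem 3.3.** *Let $n\ge6$ and suppose Assumption 2 holds.*

*(i) Every $k$-message rule, continuous or not, satisfies*
$$T_B(\epsilon)\ge\frac{n^2B}{70}\log\frac1\epsilon-B\qquad\text{for } B\ge2k.$$

*(ii) Every $k$-step rule that obeys Assumption 4 satisfies*
$$T_B(\epsilon)\ge\frac{n^2B}{70}\log\frac1{n\ell^2\epsilon}-B-k\qquad\text{for }B\ge2.$$

Taking $k=1$ in (i) covers all rules of the form (1) when $B\ge2$.

### 3.3 Tightness and vector-valued models

**Tightness.** Our graph sequences have maximum degree two. On such sequences, linear gossip with edge weights $1/3$ takes $O(n^2B\log\frac1\epsilon)$ rounds (Nedić et al., 2009). For $B=1$, lazy Metropolis weights attain this order on arbitrary connected graphs (Olshevsky, 2017). Hence the optimal value of $T_1(\epsilon)$ over all continuous rules is $\Theta(n^2\log\frac1\epsilon)$ for $\epsilon\le\frac12$. On a fixed tree, linear gossip approaches the contraction factor $1-\frac2{\kappa_G+1}$. The leading constant in Theorem 3.2 is therefore optimal.

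**Vector-valued models.** Theorem 3.3(i) holds for states in $\mathbb R^d$, by applying its proof to the first coordinate. Theorems 3.1 and 3.2 apply to every vector rule that keeps inputs lying on one coordinate axis on that axis. Without such a restriction, the fixed-tree bound fails even for linear rules.

**Proposition 3.1.** *On every fixed tree, some linear, local, time-invariant and memoryless rule averages vectors in $\mathbb R^2$ exactly in $n-1$ rounds.*

We make no claim that this rule is numerically stable or that it tolerates changes of the graph.

## 4 Conclusions and Discussions

The quadratic worst-case time of local averaging persists for all continuous rules. This settles (Q) for the convergence time in Definition 1.1. For piecewise-smooth rules, linear gossip is asymptotically optimal even on a fixed line.

Some stronger statements remain open. For rules that are only continuous, our hard instance changes the path over time, and we do not know whether a fixed path suffices. Our bounds for discontinuous rules and for rules with memory do not cover $B=1$.

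## A Analysis of continuous rules

We first show that every correct rule acts by moving mass along edges. We then determine the direction of these moves and analyze Algorithm 1.

**Lemma A.1.** *Under Assumptions 1–2, $F_G(x)(C)=x(C)$ for every component $C$ of every graph $G$. In particular, isolated agents keep their values.*

*Proof.* The run from $x$ on $G,K,K,\dots$ and the run from $F_G(x)$ on $K,K,\dots$ have the same limit. Thus $F_G$ preserves the total sum.

The quantity $F_G(x)(C)-x(C)$ depends only on the coordinates in $C$. It equals $x(C^c)-F_G(x)(C^c)$, which depends only on the other coordinates. Hence it is a constant. The iterates converge along $G,K,G,K,\dots$, so this constant is zero. ∎

**Lemma A.2.** *Suppose Assumptions 1–3 hold. Let $\{i,j\}$ be an edge of a forest $G$, and let $A$ be the component of $i$ after its removal. There is a continuous function $J^G_{ij}$ such that*
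$$x(A)-F_G(x)(A)=J^G_{ij}(x_i,x_j).$$
*Moreover, $J^G_{ij}(a,a)=0$, $J^G_{ji}(b,a)=-J^G_{ij}(a,b)$, and*
$$F_G(x)_i=x_i-\sum_{j:\{i,j\}\in G}J^G_{ij}(x_i,x_j).\tag{4}$$

*Proof.* The left side of the first identity depends only on the coordinates in $A\cup\{j\}$. By conservation it equals $F_G(x)(A^c)-x(A^c)$, which depends only on those in $A^c\cup\{i\}$. It is therefore a function of $(x_i,x_j)$, and it is continuous.

Antisymmetry follows from Lemma A.1. So does (4), after splitting the component of $i$ into $\{i\}$ and the branches attached to $i$.

Finally, the run from $a\mathbf 1$ on $G,K,G,K,\dots$ converges to $a\mathbf 1$. Continuity gives $F_G(a\mathbf 1)=a\mathbf 1$, and hence $J^G_{ij}(a,a)=0$. ∎

Write $J_{ij}$ when $G$ consists of the single edge $\{i,j\}$. *Activating* an edge means using this graph for one round.

**Lemma A.3.** *Under Assumptions 1–3, $J_{ij}(a,b)>0$ whenever $a>b$.*

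*Proof.* Consider the admissible sequence that cyclically activates the edges of the star centered at $j$. Only the edge $\{i,j\}$ can change $x_i$.

Suppose $J_{ij}(a,b)=0$ for some $a\ne b$. Then the vector equal to $a$ at $i$ and to $b$ elsewhere never changes, contradicting Assumption 2. By continuity, $J_{ij}$ thus has a constant nonzero sign on each of the half-planes $\{a>b\}$ and $\{a<b\}$. Suppose it is negative on $\{a>b\}$.

If it is also negative on $\{a<b\}$, then $x_i$ never decreases. Starting with $x_i>\bar x$ contradicts Assumption 2.

Otherwise, whenever $x_i\neq x_j$, activating $\{i,j\}$ increases $|x_i-x_j|$. It also preserves $x_i+x_j$ and the sign of $x_i-x_j$. Repeated activation sends $|x_i-x_j|$ to infinity, because a finite limit would give an off-diagonal zero of $J_{ij}$.

Now start with $|x_i-\bar x|\ge1$. Whenever $\{i,j\}$ is due, activate it once, and then repeat it until $|x_i-\bar x|\ge1$ holds again. This takes finitely many rounds: either $x_i=x_j$ and nothing changes, or $|x_i|$ tends to infinity. The resulting sequence is admissible, but $x_i$ does not converge to $\bar x$. This is again a contradiction. ∎

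**Lemma A.4.** *Suppose Assumptions 1–3 hold, and let $i\in A\subseteq[n]$. From any state, finitely many activations of edges inside $A$ lead to $x_i>x(A)/|A|-\frac12$. Likewise, one can reach $x_i<x(A)/|A|+\frac12$.*

*Proof.* For each $p\in A\setminus\{i\}$ in turn, activate $\{i,p\}$ as long as $x_p-x_i\ge\frac12$. By Lemma A.3, the difference $x_p-x_i$ decreases while $x_p+x_i$ stays fixed. Until the loop ends, $(x_p,x_i)$ therefore lies in a compact segment on which $J_{pi}$ is bounded away from zero. Hence the loop ends.

Later loops do not decrease $x_i$ and do not change $x_p$. At the end, $x_i>x_p-\frac12$ for all $p\in A$, which proves the first claim. The second claim is symmetric. ∎

**Proof of Lemma 3.1.** Suppose $J^G_{ij}(a,b)=0$ with $a\ne b$. By (4), the vector equal to $a$ on $A$ and to $b$ on $A^c$ is fixed by $F_G$. This contradicts Assumption 2. Thus $J^G_{ij}$ has a constant nonzero sign on $\{a>b\}$.

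Suppose that sign is negative, and start from the indicator vector of $A$. We maintain $x(A)\ge|A|$, which implies $x(A^c)\le0$.

By Lemma A.4, activations inside $A$ and inside $A^c$ lead to $x_i>\frac12>x_j$ without changing $x(A)$. One round of $G$ then increases $x(A)$. Repeating these two steps gives an admissible sequence along which $x(A)\ge|A|$ at all times. But Assumption 2 requires $x(A)\to|A|^2/n<|A|$.

Hence $J^G_{ij}>0$ on $\{a>b\}$. The case $a<b$ follows by exchanging $i$ and $j$, and the case $a=b$ is in Lemma A.2. ∎

Let $M_r(x)$ be the sum of the $r$ largest entries of $x_\perp$. The sequence $r\mapsto M_r(x)$ is concave and $M_0=M_n=0$, so it is nonnegative. Put $\lambda=\cos(\pi/m)$.

**Lemma A.5.** *Let $n\ge6$ and $y^0=v$. Suppose that, for all $q\ge0$ and $1\le j<m$,*
$$M_{2j}(y^{q+1})\ge\tfrac12\big(M_{2j-2}(y^q)+M_{2j+2}(y^q)\big).\tag{5}$$
*Then $\|y^q_\perp\|^2\ge\lambda^{2q}\|v\|^2\ge e^{-70q/n^2}\|v\|^2$.*

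*Proof.* Define $\Psi(y)=\sum_{j=1}^{m-1}s_jM_{2j}(y)$. We have $s_0=s_m=0$, $s_{j-1}+s_{j+1}=2\lambda s_j$, $M_0=0$, and $M_{2m}\ge0$. Multiplying (5) by $s_j$ and summing gives $\Psi(y^{q+1})\ge\lambda\Psi(y^q)$.

By (2), $\Psi(y)$ is the inner product of $v$ with the decreasing rearrangement of $y_\perp$. Hence $\Psi(y)\le\|v\|\|y_\perp\|$ and $\Psi(v)=\|v\|^2$. This proves the first inequality.

The function $-\theta^{-2}\log\cos\theta$ increases on $(0,\pi/2)$. Since $m\ge3$ and $m\ge3n/7$,
$$-2\log\lambda\le\frac{18\log2}{m^2}\le\frac{98\log 2}{n^2}<\frac{70}{n^2}.\qquad∎$$

**Proof of Theorem 3.1.** By Lemma A.1, the mean stays zero and empty rounds change nothing. Consider a round in which Algorithm 1 uses a path. Let $z_1\ge\dots\ge z_n$ be the sorted entries of the current state $x$, and let $x^+$ be the next state.

For $1\le j<m$, let $A_j$ be the set of the first $2j$ agents on the path. Their ranks are $1,\dots,2j-1$ and $2j+1$. The only edge leaving $A_j$ joins rank $2j+1$ inside to rank $2j$ outside. Since $z_{2j+1}\le z_{2j}$, Lemma 3.1 gives $x^+(A_j)\ge x(A_j)$. Therefore
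$$
\begin{aligned}
M_{2j}(x^+)&\ge M_{2j-2}(x)+z_{2j-1}+z_{2j+1}\\
&\ge M_{2j-2}(x)+\tfrac12\,(z_{2j-1}+z_{2j}+z_{2j+1}+z_{2j+2})\\
&=\tfrac12\big(M_{2j-2}(x)+M_{2j+2}(x)\big).
\end{aligned}
$$
Lemma A.5 with $y^q=x^{qB}$ proves the first claim. If $T=T_B(\epsilon)$ is finite, evaluating the bound at $t=T$ gives $\epsilon\ge e^{-70T/(n^2B)}$. ∎

## B Analysis of piecewise-smooth rules on a fixed tree

Lemmas A.1 and A.2 hold for the tree in Theorem 3.2, by replacing $K$ with $G$ in their proofs. We also need a standard consequence of the Baire category theorem.

**Lemma B.1.** *Let $Q:\mathbb R\times(0,1]\to\mathbb R^N$ be continuous, and suppose $\lim_{s\downarrow0}Q(c,s)$ exists for every $c$. Then, for some $c^*$, $Q(c,s)$ has a limit as $(c,s)\to(c^*,0)$.*

*Proof.* Set $I_0=[0,1]$. For $p\ge1$, the closed sets
$$\{c:\|Q(c,s)-Q(c,1/r)\|\le1/p\ \text{ for all } s\le1/r\},\qquad r=1,2,\dots,$$
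cover $\mathbb R$. By the Baire theorem, one of them contains a nondegenerate compact interval $I_p$ in the interior of $I_{p-1}$. Shrink $I_p$ so that $Q(\cdot,1/r)$ varies by at most $1/p$ on it. Then $Q$ varies by at most $3/p$ on $I_p\times(0,1/r]$. Any $c^*\in\bigcap_pI_p$ lies in the interior of every $I_p$ and has the required property. ∎

**Proof of Theorem 3.2.** Fix $t$, and let $R$ be the supremum in (3). We may assume $R<1$ and $\kappa_G>2$.

*Step 1: the tangent map.* Orient each edge $e=(i,j)$. Write $J_e=J^G_{ij}$ and $(Du)_e=u_i-u_j$. By Definition 1.2, the quotients $J_e(c\pm s,c)/(\pm s)$ have finite limits as $s\downarrow0$.

Apply Lemma B.1 to the vector of all these quotients, and call the limits at $c^*$ $w_e^\pm$. Define
$$\Phi(u)=\frac12\sum_e\Big[w_e^+\big((Du)_e\big)_+^2+w_e^-\big(-(Du)_e\big)_+^2\Big],\qquad H(u)=u-\nabla\Phi(u).$$
By (4), $F(c^*\mathbf 1+u)=c^*\mathbf 1+H(u)+o(\|u\|)$. The map $H$ is Lipschitz and positively homogeneous, and $\nabla\Phi$ takes values in $\mathbf 1^\perp$. Induction gives $F^t(c^*\mathbf 1+su)=c^*\mathbf 1+sH^t(u)+o(s)$ as $s\downarrow0$. Hence
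$$\|H^t(u)\|\le R\|u\|\qquad\text{for all }u\in\mathbf 1^\perp .\tag{6}$$
In Steps 2–4, all vectors lie in $\mathbf 1^\perp$. Because $G$ is a tree, $D$ maps this space bijectively onto $\mathbb R^{n-1}$.

*Step 2: a slow ray.* Let $u^*$ minimize $2\Phi$ on the unit sphere, with value $\alpha$. The Lagrange condition and Euler's identity give
$$H(u^*)=(1-\alpha)u^*.\tag{7}$$
If $\alpha\le0$, this contradicts (6). So $\alpha>0$. Choosing $Du$ supported on a single edge then shows $w_e^\pm>0$ for every $e$. Thus $\Phi$ is strongly convex on $\mathbf 1^\perp$.

*Step 3: an upper bound on the harmonic means.* For $\theta\ge0$, define
$$h_\theta(p)=\min_u\big[\Phi(u+p)+\Phi(u-p)+\theta\|u\|^2\big],\qquad b(\theta)=\max_{\|p\|=1}h_\theta(p).$$
For $\theta=0$, the minimization separates over the edges and gives
$$h_0(p)=\sum_e\frac{2w_e^+w_e^-}{w_e^++w_e^-}\,(Dp)_e^2=p^\top\widehat Lp,$$
where $\widehat L$ is a Laplacian of $G$ with positive weights. We claim that $\lambda_{\max}(\widehat L)=b(0)<2$.

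Taking $u=0$ shows that $b$ is bounded. It also shows that the minimizers for unit $p$ lie in a bounded set independent of $\theta$. Hence $b$ is continuous. If $b(0)\ge2$, there is therefore some $\theta\ge0$ with $b(\theta)=2+\theta$.

Let $p$ attain $b(\theta)$, and let $u$ be the corresponding minimizer. The function $h_\theta$ is convex and positively homogeneous of degree two. At $p$, it is touched from above by the $C^1$ function obtained by fixing $u$. It is thus differentiable at $p$, with the gradient of that function. The optimality conditions for $u$ and $p$ are
$$
\begin{aligned}
\nabla\Phi(u+p)+\nabla\Phi(u-p)&=-2\theta u,\\
\nabla\Phi(u+p)-\nabla\Phi(u-p)&=2(2+\theta)p .
\end{aligned}
$$
They imply $H(u\pm p)=(1+\theta)(u\mp p)$. It follows that $H^{2t}(u\pm p)=(1+\theta)^{2t}(u\pm p)$. At least one of $u\pm p$ is nonzero, which contradicts (6) and proves the claim.

*Step 4: the rate.* Let $p$ be a unit eigenvector of $\widehat L$ for $\lambda_2(\widehat L)$, and let $u$ attain $h_0(p)$. Then
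$$\lambda_2(\widehat L)=\Phi(u+p)+\Phi(u-p)\ge\frac\alpha2\big(\|u+p\|^2+\|u-p\|^2\big)\ge\alpha .$$
Step 3 and Definition 1.3 now give $\alpha\le2/\kappa_G<1$. By (6) and (7),
$$R\ge(1-\alpha)^t\ge(1-2/\kappa_G)^t.$$

*Step 5: the line.* Let $p_i=\cos\frac{\pi(i-1/2)}n$ and $p'_i=(-1)^i\sin\frac{\pi(i-1/2)}n$. Then $p\perp\mathbf 1$, $\|p\|=\|p'\|$, and
$$|p_i-p_{i+1}|=2\sin\tfrac{\pi i}n\sin\tfrac\pi{2n},\qquad|p'_i-p'_{i+1}|=2\sin\tfrac{\pi i}n\cos\tfrac\pi{2n}.$$
Comparing Rayleigh quotients gives $\lambda_2(L)\le\tan^2(\frac\pi{2n})\,\lambda_{\max}(L)$ for all positive weights. Unit weights give equality, so $\kappa_G=\cot^2\frac\pi{2n}$. The bound on the number of rounds follows from
$$-2\log\big(1-2\tan^2\tfrac\pi{2n}\big)=\big(1+O(n^{-2})\big)\frac{\pi^2}{n^2}.\qquad∎$$

## C Analysis of discontinuous rules and rules with memory

We first treat any process that conserves sums on components. We then identify such a process in each part of Theorem 3.3.

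**Lemma C.1.** *Suppose a vector $y$ evolves so that each step preserves its sum on every component of the graph used in that step. Then one can choose two successive matchings, with connected union, such that the vectors before and after them satisfy (5).*

*Proof.* Subtract the mean from $y$, and write $M_r=M_r(y)$. The first matching pairs ranks $2j-1$ and $2j$ for $j=1,\dots,m$. After this step, let $a_j$ be the member of pair $j$ with the larger value, and let $b_j$ be the other member.

The second matching pairs $b_j$ with $a_{j+1}$ for $j<m$. If $n$ is odd, it also pairs $b_m$ with the remaining agent. The union of the two matchings is a spanning path.

Consider the set consisting of $a_j$ and the first $j-1$ pairs. It has $2j-1$ elements, and its sum after the first step is at least $\frac12(M_{2j-2}+M_{2j})$. It is a union of components of the second matching. The final vector $y'$ therefore satisfies
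$$M_{2j-1}(y')\ge\tfrac12(M_{2j-2}+M_{2j})\qquad\text{for }1\le j\le m.$$
Using concavity twice, we obtain for $1\le j<m$
$$M_{2j}(y')\ge\tfrac14(M_{2j-2}+2M_{2j}+M_{2j+2})\ge\tfrac12(M_{2j-2}+M_{2j+2}).\qquad∎$$

**Proof of Theorem 3.3.** Let $T=T_B(\epsilon)$, which we may assume is finite.

(i) After $k-1$ empty rounds, a $k$-message rule behaves exactly as if it were restarted from its current values. Call a graph $G$ followed by at least $k-1$ empty graphs a *block*. In a concatenation of blocks, each block acts by a map that satisfies Assumption 1 for $G$. The proof of Lemma A.1, with blocks in place of graphs, shows that this map preserves the sum on every component of $G$.

Start from $v$. Fill each window of $B$ rounds with two blocks, of lengths $k$ and $B-k$, using the matchings of Lemma C.1. Lemma A.5 gives $\|x^{qB}\|^2\ge e^{-70q/n^2}\|v\|^2$. For $q=\lceil T/B\rceil$, this forces $q\ge\frac{n^2}{70}\log\frac1\epsilon$, which proves (i).

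(ii) Let $y_i^t$ be the limit in Assumption 4.

For any $k$ successive graphs, the update returns $c$ when all its arguments equal $c$. To see this, run from $c\mathbf 1$ on an admissible sequence that contains this pattern infinitely often, and use continuity. Hence $y^0=x^0$, and for every $c$,
$$\|y^t-c\mathbf 1\|_\infty\le \ell\max_{t-k<s\le t}\|x^s-c\mathbf 1\|_\infty .\tag{8}$$
In particular, $y^t\to\bar x^0\mathbf 1$ along every admissible sequence.

We next show that $\bar y^t=\bar x^0$ after every finite run. Fix such a run and $\eta>0$. Consider a fresh reference run from the input $y^t$ on $K,K,\dots$. By (8), after some number $r\ge1$ of rounds, the mean of its $y$-vector is within $\eta/2$ of $\bar y^t$.

Extend the original run by many empty rounds and then by $r$ copies of $K$. As the number of empty rounds grows, the records converge to the initial records of the reference run. By continuity, a sufficiently long extension of this form changes $\bar y$ by at most $\eta$.

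Suppose $\delta=|\bar y^t-\bar x^0|>0$. Apply such extensions successively with $\eta=\delta/4,\delta/8,\dots$. The resulting sequence is admissible, and $|\bar y-\bar x^0|\ge\delta/2$ infinitely often along it. This is a contradiction, so the total sum of $y$ is conserved.

Now let $C$ be a component of $G^t$, and delete all edges of $G^t$ outside $C$. By Assumption 4, this leaves $y_i^{t+1}$ unchanged for $i\in C$. It also makes $y_i^{t+1}=y_i^t$ for $i\notin C$. Conservation of the total sum therefore gives $y^{t+1}(C)=y^t(C)$.

Start from $v$. In each window, use the two matchings of Lemma C.1 for the process $y$, followed by $B-2$ empty graphs. For $q=\lceil(T+k)/B\rceil$, Lemma A.5 and (8) give
$$e^{-70q/n^2}\|v\|^2\le\|y^{qB}\|^2\le n\ell^2\epsilon\|v\|^2 .$$
Since $T>qB-B-k$, this proves (ii). ∎

## D A fast rule with two coordinates

**Proof of Proposition 3.1.** We use the following theorem of Friedland (1975). If all principal minors of a complex square matrix $A$ are nonzero, then for any prescribed spectrum there is a complex diagonal matrix $\Lambda$ such that $A\Lambda$ has that spectrum.

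Let $D$ be the $(n-1)\times n$ incidence matrix of the tree. The matrix $DD^\top$ is positive definite, so we can choose $\Lambda$ such that every eigenvalue of $DD^\top\Lambda$ equals one. Identify $\mathbb R^2$ with $\mathbb C$ and set
$$x^{t+1}=x^t-D^\top\Lambda Dx^t .$$
This rule is local and preserves the sum, and $Dx^{t+1}=(I-DD^\top\Lambda)Dx^t$. By the Cayley–Hamilton theorem, $Dx^{n-1}=0$. Hence $x^{n-1}=\bar x^0\mathbf 1$. ∎
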